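# A Short Proof of the Generalization Bound for Parallel Portfolios of Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract**

Petrik and Zilberstein bounded the gap between the training utility and the expected utility of a parallel portfolio of algorithms, uniformly over all static schedules. Their argument uses two symmetrizations and a count of the ways in which schedules assign instances to algorithms. We replace it with a change of variables, one grid, and Hoeffding's inequality. The resulting exponent does not depend on the number of algorithms. The original statement contains a scaling error that makes it false for very small utilities. We prove the corrected statement at every scale, and the original statement in the exact range of parameters in which it is valid. We also give a short proof of the accompanying NP-hardness theorem.

**Keywords:** algorithm portfolios, generalization bounds, sample complexity

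## 1 Introduction

Solvers for a hard problem often have complementary strengths. A parallel portfolio exploits this by running $n$ of them at once, each with a fixed share of the processor, and keeping the best result. The shares are chosen using $m$ training instances, so one needs to know that training performance predicts future performance.

Petrik and Zilberstein [11, Theorem 6.2] give such a guarantee for utilities of the form $u_j(r,x)=\rho_j(r)\eta_j(x)$, where $r$ is a share and $x$ is an instance. Let $\widehat u,\widehat\rho,\widehat\eta$ be the largest magnitudes of these functions. Let $\Delta$ be the largest gap, over all schedules, between training utility and expected utility. Their theorem asserts that, when $m\epsilon^2/\widehat u^2>2$,

$$
\mathbf P[\Delta>\epsilon]\le C_{m,n}\exp\left(-\frac{m\epsilon^2}{32\,\widehat u\,(n\widehat\rho\widehat\eta)^2}\right),
\qquad C_{m,n}=8\cdot 2^n(m+1)^{\binom n2}.
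\tag{1}
$$

The purpose of this paper is to give a simpler proof. The utility of a portfolio need not be continuous in the schedule $s$. However, it depends on $s$ only through the $n$ numbers $\rho_j(s[j])$, and it is Lipschitz in those numbers. Rounding them leaves finitely many functions, all fixed before the sample is drawn. A union bound then gives, under the same hypotheses,

$$
\mathbf P[\Delta>\epsilon]\le C_{m,n}\exp\left(-\frac{m\epsilon^2}{8\widehat u^2}\right).
\tag{2}
$$

One correction is unavoidable. The factor $\widehat u$ in (1) makes the bound depend on the unit of utility, and (1) can fail when utilities are very small. The factor appears in the last step of the proof in [11], where Hoeffding's inequality actually gives the exponent without it. Inequality (2) always implies this corrected version. It also implies (1) verbatim whenever $\widehat\rho\widehat\eta\ge 1/(4n^2)$. For the smaller scales we determine exactly when (1) is valid, and prove it in all those cases.

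In related work, Sayag, Fine and Mansour [12] and Streeter, Golovin and Smith [13] study computing and learning schedules that minimize running time. For the bound considered here, the only earlier argument we know is the original one. It adapts the Glivenko–Cantelli proof in [5], using a ghost sample, random signs, conditioning, and a separate theorem that counts classifications. Bounds of a similar kind can be obtained from pseudo-dimension, which is used for portfolio selection in [2], or from Rademacher contraction [9]. Both rely on general uniform convergence theorems. Our proof uses none of these tools.

Combining a finite cover with a union bound is classical; see Cucker and Smale [4]. Liu et al. [8] apply it to algorithm configuration, assuming that performance is Lipschitz in the parameters. It is also known that covers of function classes yield a cover of their pointwise maxima [1, Theorem 10]. Our observation is that the product form of the utilities makes this method sufficient, with no regularity assumption on the $\rho_j$.

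Section 2 fixes the notation, and Section 3 gives the short hardness proof. Section 4 contains the proof of the generalization bound. Section 5 settles the range of validity of (1).

## 2 Framework

We use the model of [11]. Instances $X,X_1,\dots,X_m$ are drawn independently from one distribution on a set $\mathcal X$. Algorithm $j\in\{1,\dots,n\}$ has a utility function $u_j:[0,1]\times\mathcal X\to\mathbb R$, measurable in the instance.

**Definition 2.1.** A *schedule* is a vector $s\in[0,1]^n$ with $\sum_j s[j]\le1$, and $S$ is the set of schedules. We write

$$
U(s,x)=\max_j u_j(s[j],x),\qquad U_m(s)=\frac1m\sum_{i=1}^m U(s,X_i),
$$

$$
\Delta=\sup_{s\in S}\bigl|U_m(s)-\mathbf E[U(s,X)]\bigr|.
$$

**Definition 2.2.** The utilities are *homogeneous* if $u_j(r,x)=\rho_j(r)\eta_j(x)$ for each $j$. The numbers $\widehat u,\widehat\rho,\widehat\eta$ are the suprema of $|u_j|,|\rho_j|,|\eta_j|$ over all indices and arguments.

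For nonnegative functions these are the maximal values used in [11]. Taking absolute values lets us allow arbitrary signs as well. Throughout, the utilities are homogeneous and the three suprema are finite and positive, as (1) requires. Notice that $\widehat u\le\widehat\rho\widehat\eta$, with equality when $n=1$.

The only concentration result we use concerns a single average.

**Lemma 2.3 (Hoeffding [6]).** *Let $Y_1,\dots,Y_m$ be independent, identically distributed variables with values in an interval of length $\ell$, and let $Z=\frac1m\sum_iY_i-\mathbf E[Y_1]$. For all $t>0$ and $\lambda\in\mathbb R$,*

$$
\mathbf P[|Z|>t]\le 2e^{-2mt^2/\ell^2},
\qquad
\mathbf E[e^{\lambda Z}]\le e^{\lambda^2\ell^2/(8m)}.
$$

## 3 Complexity Analysis

The *scheduling problem* asks whether some schedule has average utility at least $K$ on a given list of instances. Its hardness is derived from knapsack in [11, Theorem 5.2]. A covering reduction is shorter. Such reductions are familiar from discrete versions of the portfolio problem [3, 10], and we claim no novelty for the idea.

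**Theorem 3.1.** *Scheduling with homogeneous utilities is NP-hard.*

*Proof.* It is NP-complete to decide, given a graph with at least one edge and an integer $k\ge1$, whether some set of at most $k$ vertices meets every edge [7]. Create an algorithm for each vertex $v$ and an instance for each edge $e$. Set $K=1$ and

$$
u_v(r,e)=\min(1,kr)\cdot\mathbf 1[v\in e].
$$

The average utility reaches $1$ exactly when the vertices with share at least $1/k$ meet every edge. A schedule has at most $k$ such vertices. Conversely, any set of at most $k$ vertices can be given share $1/k$ each. □

## 4 Generalization Bounds

We begin with the change of variables. Let $c_j=\sup_x|\eta_j(x)|$, and put

$$
h_j(x)=\frac{\eta_j(x)}{c_j},\qquad a_j(s)=\frac{c_j\,\rho_j(s[j])}{\widehat u},
$$

taking $h_j=0$ if $c_j=0$. Then $|h_j|\le1$ and $|a_j(s)|=\sup_x|u_j(s[j],x)|/\widehat u\le1$. For any $a\in[-1,1]^n$, define

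$$
f_a(x)=\max_j a_jh_j(x)\in[-1,1],
\qquad
D(a)=\frac1m\sum_{i=1}^m f_a(X_i)-\mathbf E[f_a(X)].
$$

We have $U(s,x)=\widehat u\,f_{a(s)}(x)$. Also $|f_a(x)-f_b(x)|\le\|a-b\|_\infty$, since no term in the maximum changes by more than that. Therefore

$$
\Delta=\widehat u\,\sup_{s\in S}|D(a(s))|,
\qquad
|D(a)-D(b)|\le2\|a-b\|_\infty .
\tag{3}
$$

By continuity, the supremum may be taken over a fixed countable set, so $\Delta$ is measurable.

**Theorem 4.1.** *For all $m\ge1$ and $\epsilon>0$,*

$$
\mathbf P[\Delta>\epsilon]\le 2\left\lceil\frac{4\widehat u}{\epsilon}\right\rceil^{n}\exp\left(-\frac{m\epsilon^2}{8\widehat u^2}\right).
$$

*Proof.* Put $t=\epsilon/\widehat u$ and $k=\lceil4/t\rceil$. Divide $[-1,1]^n$ into $k^n$ equal cubes. Every point is within $1/k\le t/4$ of the center of its cube in each coordinate. By (3), if $\Delta>\epsilon$, then $|D(b)|>t/2$ at some center $b$. For each center, this has probability at most $2e^{-mt^2/8}$, by Lemma 2.3 with $\ell=2$. Sum over the $k^n$ centers. □

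To recover the form used in [11], it remains to compare constants.

**Corollary 4.2.** *Let $m\epsilon^2/\widehat u^2>2$. Then (2) holds. Consequently:*

*(a) inequality (1) holds with the factor $\widehat u$ deleted from its exponent;*

*(b) inequality (1) holds verbatim if $\widehat u\le4(n\widehat\rho\widehat\eta)^2$, and in particular if $\widehat\rho\widehat\eta\ge1/(4n^2)$.*

*Proof.* The hypothesis gives $k=\lceil 4\widehat u/\epsilon\rceil\le\sqrt{8m}+1$.

- If $n\ge3$, then $k\le2(m+1)$ and $n\le\binom n2$, so $2k^n\le C_{m,n}$.
- If $n=2$, then $2k^2\le18(m+1)\le C_{m,2}$ by the Cauchy–Schwarz inequality.
- If $n=1$, then $D(a)=aD(1)$, so Lemma 2.3 applied to $D(1)$ suffices.

This proves (2). Parts (a) and (b) follow by comparing exponents and using $\widehat u\le\widehat\rho\widehat\eta$. □

Theorem 4.1 also gives a sample size that is linear in $n$. The corresponding bound in [11, Theorem 6.3] grows as $n^4\log n$.

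**Corollary 4.3.** *Let $\epsilon>0$, $0<\delta<1$, and*

$$
m\ge\frac{32\widehat u^2}{\epsilon^2}\left(n\ln\left\lceil\frac{8\widehat u}{\epsilon}\right\rceil+\ln\frac2\delta\right).
$$

*With probability at least $1-\delta$, every maximizer $\bar s$ of $U_m$ has expected utility within $\epsilon$ of the optimum.*

*Proof.* By Theorem 4.1, $\Delta\le\epsilon/2$ with probability at least $1-\delta$. In that event, for every $s\in S$,

$$
\mathbf E[U(\bar s,X)]\ge U_m(\bar s)-\epsilon/2\ge U_m(s)-\epsilon/2\ge\mathbf E[U(s,X)]-\epsilon. \qquad\square
$$

## 5 Range of the Original Bound

This section concerns the small scales excluded from Corollary 4.2(b). An example shows that some restriction is necessary.

**Proposition 5.1.** *Inequality (1) can fail when $m\epsilon^2/\widehat u^2>2$, even for nonnegative utilities.*

*Proof.* Take $n=1$ and $X$ uniform on $\{0,1\}$. Let $\rho_1\equiv1$ and $\eta_1(x)=x/512$, so that $\widehat u=\widehat\eta=1/512$. With $m=33$ and $\epsilon=\widehat u/4$, we have $m\epsilon^2/\widehat u^2=33/16>2$. All the samples agree with probability $2^{-32}$, and then $\Delta=\widehat u/2>\epsilon$. But the right side of (1) is $16e^{-33}<2^{-32}$. □

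The condition in Corollary 4.2(b) is in fact the right one up to a constant factor. The next theorem supplies the exact constant.

**Theorem 5.2.** *Consider either the class of portfolios with nonnegative $\rho_j,\eta_j$, and set $\ell=1$, or the class with arbitrary signs, and set $\ell=2$. Fix values of $n,\widehat u,\widehat\rho,\widehat\eta$ that occur in the class. Inequality (1) holds for all portfolios in the class with these values, all distributions, and all $m,\epsilon$ with $m\epsilon^2/\widehat u^2>2$, if and only if*

$$
\ell^2\,\widehat u\le64\,(n\widehat\rho\widehat\eta)^2.
\tag{4}
$$

The proof is in Appendix A. It uses the same change of variables and replaces the sum over the grid by an integral.

## 6 Conclusions

After rescaling, a homogeneous portfolio is the maximum of $n$ fixed bounded functions, each multiplied by a bounded coefficient. Rounding the coefficients proves uniform convergence, and there is no need to know which algorithm wins on which instance.

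Like the original theorem, our results require bounded utilities. The proof of Theorem 4.1 uses this bound only for the schedules under consideration. It therefore applies to the running-time utility $-\tau_j(x)/r$ when running times are bounded and shares are bounded away from zero.

## References

[1] Idan Attias and Aryeh Kontorovich. Fat-Shattering Dimension of $k$-fold Aggregations. arXiv:2110.04763.

[2] Maria-Florina Balcan, Tuomas Sandholm, and Ellen Vitercik. Generalization in Portfolio-Based Algorithm Selection. In *Proceedings of AAAI*, 2021.

[3] Marin Bougeret, Pierre-François Dutot, Alfredo Goldman, Yanik Ngoko, and Denis Trystram. Combining Multiple Heuristics on Discrete Resources. In *Workshop on Advances in Parallel and Distributed Computational Models*, 2009.

[4] Felipe Cucker and Steve Smale. On the Mathematical Foundations of Learning. *Bulletin of the American Mathematical Society*, 39(1):1–49, 2002.

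[5] Luc Devroye, László Györfi, and Gábor Lugosi. *A Probabilistic Theory of Pattern Recognition*. Springer, 1996.

[6] Wassily Hoeffding. Probability Inequalities for Sums of Bounded Random Variables. *Journal of the American Statistical Association*, 58(301):13–30, 1963.

[7] Richard M. Karp. Reducibility among Combinatorial Problems. In *Complexity of Computer Computations*, pages 85–103, 1972.

[8] Shengcai Liu, Ke Tang, Yunwen Lei, and Xin Yao. On Performance Estimation in Automatic Algorithm Configuration. In *Proceedings of AAAI*, 2020.

[9] Andreas Maurer. A Vector-Contraction Inequality for Rademacher Complexities. arXiv:1605.00251.

[10] Yair Nof and Ofer Strichman. Real-Time Solving of Computationally Hard Problems Using Optimal Algorithm Portfolios. *Annals of Mathematics and Artificial Intelligence*, 2021.

[11] Marek Petrik and Shlomo Zilberstein. Learning Parallel Portfolios of Algorithms. *Annals of Mathematics and Artificial Intelligence*, 48:85–106, 2006. Statements and numbering follow the manuscript dated April 16, 2007.

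[12] Tzur Sayag, Shai Fine, and Yishay Mansour. Combining Multiple Heuristics. In *Proceedings of STACS*, 2006.

[13] Matthew Streeter, Daniel Golovin, and Stephen F. Smith. Combining Multiple Heuristics Online. In *Proceedings of AAAI*, pages 1197–1203, 2007.

[14] Simon Willerton. On the Magnitude of Spheres, Surfaces and Other Homogeneous Spaces. arXiv:1005.4041.

## Appendix A. Proof of Theorem 5.2

Let $J=[1-\ell,1]$, so that $J$ is $[0,1]$ or $[-1,1]$. In the notation of Section 4, $h_j(x)\in J$ and $a(s)\in J^n$. Moreover, $f_a$ takes values in $J$ for every $a\in J^n$.

### A.1 Sufficiency

Put $t=\epsilon/\widehat u$. Since $|D|\le2$, we may assume $t\le2$.

Increasing one coordinate of $a$ by $d$ changes each $f_a(x)$ by an amount in the interval $dJ$. The same is then true of its average and its expectation, so $D$ changes by at most $\ell d$. Hence

$$
|D(a)-D(b)|\le\ell\|a-b\|_1\qquad(a,b\in J^n).
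\tag{5}
$$

Also $D(ca)=cD(a)$ for $0\le c\le1$. Thus $|D|$ attains its maximum over $J^n$ at a point $a^*$ with some coordinate equal to $\pm1$. Let $\mathcal F$ be the set of facets of $J^n$ on which a coordinate is fixed at $\pm1$. There are at most $2n$ of them.

Set $\lambda=4mt/\ell^2$ and $\kappa=\lambda\ell$. Let $\mu$ be the measure on $J$ with density $\kappa/2$ and an additional mass $1/2$ at each endpoint. This is the weight measure of an interval in [14, Theorem 2], credited there to Leinster and Speyer. Its total mass is $1+2mt$, and

$$
\int_J e^{-\kappa|y-z|}\,d\mu(y)=1\qquad(z\in J).
\tag{6}
$$

Indeed, an endpoint at distance $d$ from $z$, together with the segment joining it to $z$, contributes $\frac12e^{-\kappa d}+\frac12(1-e^{-\kappa d})=\frac12$.

Give each $F\in\mathcal F$ the product $\mu_F$ of $n-1$ copies of $\mu$, which is a unit mass when $n=1$. By (5),

$$
e^{\lambda|D(b)|}\ge e^{\lambda|D(a^*)|}e^{-\kappa\|b-a^*\|_1}.
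$$

Integrating over a facet that contains $a^*$ and using (6) in each free coordinate, we obtain

$$
e^{\lambda\Delta/\widehat u}\le e^{\lambda|D(a^*)|}\le\sum_{F\in\mathcal F}\int_F e^{\lambda|D(b)|}\,d\mu_F(b).
$$

Lemma 2.3 gives $\mathbf E[e^{\lambda|D(b)|}]\le2e^{\lambda^2\ell^2/(8m)}$ for every $b$. Taking expectations and applying Markov's inequality yields

$$
\mathbf P[\Delta>\epsilon]\le4n(1+2mt)^{n-1}\exp\left(-\frac{2m\epsilon^2}{\ell^2\widehat u^2}\right).
$$

Condition (4) says precisely that this exponential is at most the one in (1).

It remains to check that $4n(4m+1)^{n-1}\le C_{m,n}$. This is immediate for $n=1,2$. In passing from $n\ge2$ to $n+1$, the left side is multiplied by at most $\frac32(4m+1)$ and the right side by at least $2(m+1)^2$. The second factor exceeds the first by $\frac12(2m-1)^2$, which completes the induction.

### A.2 Necessity

Let $X$ be uniform on the two endpoints of $J$, and set

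$$
\rho_1\equiv\widehat\rho,\quad\eta_1(x)=\frac{\widehat u}{\widehat\rho}\,x,
\qquad
\rho_j\equiv\frac{\widehat u}{\widehat\eta},\quad\eta_j(x)=\widehat\eta\,x\quad(j\ge2).
$$

This portfolio belongs to the class. It has the prescribed parameters because $\widehat u\le\widehat\rho\widehat\eta$, with equality when $n=1$. Every schedule has utility $\widehat u x$. Hence $\Delta=\ell\widehat u\,|B/m-1/2|$, where $B$ is binomial with parameters $m$ and $1/2$.

Fix $0<\theta<1/2$ and take $\epsilon=\theta\ell\widehat u$. By Stirling's formula, as $m\to\infty$,

$$
-\frac1m\ln\mathbf P[\Delta>\epsilon]\longrightarrow
\left(\tfrac12+\theta\right)\ln(1+2\theta)+\left(\tfrac12-\theta\right)\ln(1-2\theta)
=2\theta^2+O(\theta^4).
$$

The right side of (1) is a polynomial in $m$ times $e^{-\gamma\theta^2m}$, where $\gamma=\ell^2\widehat u/(32(n\widehat\rho\widehat\eta)^2)$. If (4) fails, then $\gamma>2$. For a small enough fixed $\theta$ and all large $m$, the hypothesis $m\epsilon^2/\widehat u^2>2$ therefore holds while (1) fails. □
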